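# Exact controllability of a 2D bubble by its surface tension coefficient alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two viscous incompressible fluids fill a smooth bounded planar container. They obey the Navier–Stokes equations and are separated by a closed free interface. The only control is the surface tension coefficient, a positive scalar function on the interface. We prove that every compatible state close enough to a circular bubble at rest, and with the same area, can be steered exactly to that bubble in any time $T>0$. The container, the radius and the positive densities and viscosities are arbitrary, and the tension can be confined to any open interval of positive values. Consequently, a bubble at rest can be moved in finite time to any position that a disc of the same radius can reach inside the container. The linearized system can miss infinitely many directions. We recover them through quadratic interactions of short Marangoni waves.

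## 1 Introduction

A drop can be set in motion by making its surface tension non-uniform, through heating [YGB59], surfactants or electrochemical effects (see the references in [Cou23]). The resulting force has zero resultant and zero torque, and it is determined by one scalar function. We ask whether this function can prescribe at once the position of a bubble, its shape and the motion of both fluids.

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^\infty$ boundary. A closed curve $\Gamma(t)$ separates the bubble $\Omega^-(t)\Subset\Omega$ from the outer fluid $\Omega^+(t)$. The density and the viscosity take constant values $\rho^\pm,\nu^\pm>0$ in $\Omega^\pm(t)$. We write $\sigma(u,p)=2\nu\varepsilon(u)-p\mathrm I$ and $[f]=f^+-f^-$, and consider
$$
\begin{aligned}
&\rho(\partial_tu+u\cdot\nabla u)-\operatorname{div}\sigma(u,p)=0,\quad \operatorname{div}u=0&&\text{in }\Omega^\pm(t),\\
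&u=0&&\text{on }\partial\Omega,\\
&[u]=0,\quad V=u\cdot n,\quad -[\sigma(u,p)]n=\partial_s(\gamma\mathbf t)=\gamma\kappa n+\nabla_{\Gamma(t)}\gamma&&\text{on }\Gamma(t).
\end{aligned}\tag{1}
$$
Here $s$, $\mathbf t$, $n$, $\kappa$ and $V$ are the arc length, unit tangent, outward normal, curvature and normal velocity of $\Gamma(t)$. The control is the tension $\gamma>0$.

For constant $\gamma$, wellposedness is studied in [DS95, PS10, KPW13]. Differentiability with respect to distributed controls is proved in [DHUU20]. For inviscid water waves, local exact controllability by an external pressure is proved in [ABH18].

The closest works on the control of (1) are due to Court, who allows an arbitrary vector force on the interface. In [Cou22] he stabilizes the system without inertia, locally and up to translations. In [Cou23] he studies approximate controllability of a linear model with inertia, under a condition involving the zeros of the Bessel function $J_1$. We do not use the latter result. As printed, its condition excludes every radius $r_s$: if $J_1(r_0)=0$ and $r_0>0$, then $J_1(r_0r/r_s)e_\theta$ is a Stokes eigenfunction of the disc with eigenvalue $\nu^-r_0^2/r_s^2$.

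We prove that the nonlinear system (1) is **locally exactly controllable to every circular steady state, in every time, by $\gamma$ alone** (Theorem 6.2 and Corollary 6.3). There is no spectral condition, and the position of the bubble is controlled too. We know of no earlier exact controllability result in the literature for (1). The result is local and two-dimensional, and the tension is prescribed directly on the whole interface.

The proof uses a power series expansion, as in [CC04]. Infinitely many lost directions were first recovered by this method in [BM20]. The physical mechanism is steady streaming [LH53]. The closest work in method is [HLZZ26], for one fluid in a fixed domain. It uses oscillating scalar controls, depth moments of their mean stress, and a superlinear correction on shrinking time intervals in the spirit of [LR95]. Observing the vorticity of an adjoint Stokes flow goes back to [Gue07]. Our main new ingredients are an explicit second variation for the free interface and the analysis of four coefficients in its short-wave expansion.

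Section 2 describes the solutions near a steady state, and Section 3 the linearized system. Section 4 computes the quadratic terms. Section 5 proves a unique continuation estimate, and Section 6 contains the main result.

## 2 On the steady states and nearby solutions

Fix $r_s>0$, and let $\mathcal C$ be the set of centres of closed discs of radius $r_s$ contained in $\Omega$. For constant $\gamma=\mu$, each such disc is a steady state with $u=0$ and $[p]=-\mu/r_s$.

Fix one of them, and choose units in which its boundary $\Gamma$ is the unit circle centred at $0$. Let $\Omega^\pm$ be the corresponding phases. We use polar coordinates, and a prime denotes $\partial_\theta$. Write $\Gamma(t)=\{r=1+\eta(t,\theta)\}$ and $\gamma=\mu+g(t,\theta)$, and subtract the static pressures. With $\mathbf N=(1+\eta)e_r-\eta'e_\theta$, the interface conditions become
$$
[u]=0,\qquad(1+\eta)\partial_t\eta=u\cdot\mathbf N,\qquad[\sigma]\mathbf N+\mu(\mathbf N+\mathbf t')+(g\mathbf t)'=0.\tag{2}
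$$

We transport $u,p$ to $\Omega^\pm$ by the Hanzawa map $\Theta(x)=x+\chi(r)\eta(\theta)e_r$. Here $\chi$ is a cutoff supported in a collar of $\Gamma$ and equal to $1$ near $\Gamma$. With $\mathsf L=-\partial_\theta^2-1$, the linear part of the transported system is
$$
\begin{aligned}
&\rho\partial_tu-\operatorname{div}\sigma(u,p)=0,\quad\operatorname{div}u=0\ \text{ in }\Omega^\pm,\qquad u=0\ \text{ on }\partial\Omega,\\
&[u]=0,\quad\partial_t\eta=u_r,\quad[\sigma]e_r=\mu(\mathsf L\eta)e_r-(ge_\theta)'\ \text{ on }\Gamma.
\end{aligned}\tag{3}
$$
For $z=(u,p,\eta)$, we abbreviate (3) as $\mathcal Lz=\mathcal Bg$, and the full system as
$$
\mathcal Lz=\mathcal Bg+\mathcal N(z,g).\tag{4}
$$

Fix $q>4$. The state $z(t)=(u(t),\eta(t))$ is measured in
$$
\mathcal X=W_q^{2-2/q}(\Omega\setminus\Gamma)^2\times W_q^{3-2/q}(\Gamma).
$$
A state is *admissible* if its bubble has the area of $\Omega^-$ and its Eulerian velocity is divergence free, continuous, zero on $\partial\Omega$, and has continuous tangential stress.

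On the time interval $(0,1)$, let $\mathbb E$ be the space defined by $[u]=0$, $u|_{\partial\Omega}=0$ and
$$
\begin{gathered}
u\in H^1_q(L_q)\cap L_q(H^2_q(\Omega\setminus\Gamma)),\quad\nabla p\in L_q(L_q),\quad[p]\in W_q^{1/2-1/2q}(L_q)\cap L_q(W_q^{1-1/q}),\\
\eta\in W_q^{2-1/2q}(L_q)\cap H^1_q(W_q^{2-1/q})\cap L_q(W_q^{3-1/q}).
\end{gathered}
$$
States of elements of $\mathbb E$ are continuous in time with values in $\mathcal X$.

We use the maximal regularity theorem [KPW13, Theorem 3.1]. It says that $z\mapsto(\mathcal Lz,z(0))$ is an isomorphism from $\mathbb E$ onto the data in $\mathbb F\times\mathcal X$ that satisfy the divergence, boundary and tangential stress conditions at $t=0$. The space $\mathbb F$ consists of:

- momentum sources in $L_q(L_q)$;
- divergences in $L_q(H^1_q(\Omega\setminus\Gamma))\cap H^1_q((\dot H^1_{q'})^*)$;
- stress sources with the regularity of $[p]$;
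- kinematic sources in $W_q^{1-1/2q}(L_q)\cap L_q(W_q^{2-1/q})$.

The term $\mu\eta$ in (3) is a lower-order perturbation of the system considered there.

**Lemma 2.1.** *Let $z_0$ be admissible and $g(0)=0$, with $\|z_0\|_{\mathcal X}+\|g\|_{C^3}$ small. Then (4) has a unique solution in $\mathbb E$ starting from $z_0$. It is Lipschitz in $g$, and $\|z\|_{\mathbb E}\le C(\|z_0\|_{\mathcal X}+\|g\|_{C^3})$. Its state is admissible whenever $g(t)=0$.*

*Proof.* Write the divergence equation as $\operatorname{div}(\operatorname{cof}(\nabla\Theta)^Tu)=0$, and split the stress condition into its tangential and normal parts. The two trace spaces in $\mathbb F$ are algebras. Hence, as in [KPW13, Sections 2 and 4], $\mathcal N$ is smooth from a neighbourhood of $0$ in $\mathbb E\times C^3$ into $\mathbb F$, with $\mathcal N(0)=0$ and $D\mathcal N(0)=0$. The additional terms are products of $g$ or $g'$ with smooth functions of $\eta,\eta',\eta''$ that are affine in $\eta''$, and are treated like the curvature.

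Admissibility of $z_0$ gives the compatibility conditions. The contraction principle therefore applies in $\{z(0)=z_0\}$. The same argument on short intervals gives uniqueness locally in time. Incompressibility preserves the area. ∎

## 3 On the linearization

### 3.1 The semigroup and its adjoint

Let $H$ be the space of divergence-free $L^2$ fields tangent to $\partial\Omega$, with product $\int\rho u\cdot v$. Put $\mathfrak a(u,v)=\int2\nu\varepsilon(u):\varepsilon(v)$. Constant heights are stationary solutions of (3), so we work in $\mathcal H=H\times H^1(\Gamma)/\mathbb R$.

The dual $\mathcal H'$ consists of pairs $\Phi=(\phi,\zeta)$, with $\phi\in H$ and $\zeta\in H^{-1}(\Gamma)$ of mean zero. The pairing is $\langle z,\Phi\rangle=\int\rho u\cdot\phi+\int_\Gamma\eta\zeta$. The adjoint system is
$$
\begin{aligned}
&-\rho\partial_t\phi-\operatorname{div}\sigma(\phi,\pi)=0,\quad\operatorname{div}\phi=0\ \text{ in }\Omega^\pm,\qquad\phi=0\ \text{ on }\partial\Omega,\\
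&[\phi]=0,\quad[\sigma(\phi,\pi)]e_r=-\zeta e_r,\quad\partial_t\zeta=\mu\mathsf L\phi_r\ \text{ on }\Gamma.
\end{aligned}\tag{5}
$$
All $C^k$ norms below are taken separately in the two closed phases.

**Lemma 3.1.** *System (3) with $g=0$ defines an analytic semigroup $e^{t\mathcal A}$ on $\mathcal H$. After a time $t\in(0,1]$, the $C^k$ norm of a solution and of its time derivatives up to order $k$ is at most $C_kt^{-C_k}$ times the norm of its datum. The same holds backward in time for (5).*

*Proof.* The normal trace maps $H$ into $H^{-1/2}(\Gamma)$. Replacing $\mathsf L$ by $-\partial_\theta^2$ is therefore a bounded perturbation. The resulting operator $\mathcal A_0$ is dissipative for the norm $\int\rho|u|^2+\mu\int|\eta'|^2$. It is maximal, by the Lax–Milgram lemma on solenoidal $H^1_0$ fields with $v_r\in H^1(\Gamma)$.

Let $(i\xi-\mathcal A_0)z=F$ with $|\xi|\ge1$. The real and imaginary parts of the energy identity give
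$$
\|u\|_{H^1}^2\le C\|F\|\|z\|,\qquad|\xi|\|u\|^2\le C|\xi|\|\eta'\|^2+C\|F\|\|z\|.
$$
Split $\eta=\eta_<+\eta_>$ at Fourier frequency $|\xi|$. Estimate $\eta_<$ by the kinematic equation. For $\eta_>$, test the momentum equation with a solenoidal $v$ such that $v_r=\eta_>$ on $\Gamma$, $\|v\|_{H^1}\le C\|\eta_>\|_{H^{1/2}}$ and $\|v\|\le C\|\eta_>\|_{H^{-1/2}}$. Both estimates together give
$$
\|\eta'\|\le C|\xi|^{-1/2}\|u\|_{H^1}+C|\xi|^{-1}\|F\|.
$$
Thus $|\xi|\|z\|\le C\|F\|$, which proves analyticity.

If $\mathcal Az$ is given, then $u_r|_\Gamma$ is given. So $u$ solves the coercive Stokes transmission problem with prescribed normal velocity and continuous tangential velocity and stress. The normal stress then gives $\mathsf L\eta$. By elliptic regularity, high powers of $\mathcal A$ control any $C^k$ norm. For the adjoint, $\mathsf L\phi_r$ is given and the normal stress gives $\zeta$, so the same argument applies. Analyticity now yields the bounds. ∎

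We attach the following functions on $\Gamma$ to an adjoint solution:
$$
\begin{gathered}
\Lambda=\phi_\theta'+\phi_r,\qquad R=\phi_r'-\phi_\theta,\qquad S=\sigma_{r\theta}(\phi,\pi),\\
W=\zeta'-[\rho]\partial_t\phi_\theta,\qquad G^\pm=\nu^\pm\partial_r\operatorname{curl}\phi^\pm.
\end{gathered}
$$
Thus $\phi'=Re_r+\Lambda e_\theta$, and $S$ has no jump. Write $\varepsilon=\varepsilon(\phi)$. The polar formulas and (5) give, on each side of $\Gamma$,
$$
\begin{gathered}
\varepsilon_{\theta\theta}=\Lambda,\qquad2\nu\varepsilon_{r\theta}=S,\qquad\operatorname{curl}\phi=S/\nu-2R,\\
\partial_r\varepsilon_{\theta\theta}=S'/\nu-R'-2\Lambda,\qquad2\nu\partial_r\varepsilon_{r\theta}=G-2S-2\nu\Lambda',\\
G=\pi'-\rho\partial_t\phi_\theta,\qquad[G]=W-2[\nu]\Lambda',\qquad\partial_t\zeta=-\mu(R'+\Lambda).
\end{gathered}\tag{6}
$$

### 3.2 The lack of linear controllability

For a solution of (3), Green's formula gives
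$$
\frac{d}{dt}\langle z,\Phi\rangle=-\int_\Gamma g\Lambda.\tag{7}
$$
The linear system therefore observes only $\Lambda$, and this can be insufficient. If $\Omega$ is a disc concentric with $\Gamma$, the angular mean of $u_\theta$ solves a closed transmission problem. The control does not appear in it, because $g'$ has mean zero. Infinitely many directions are then lost.

## 4 On the quadratic terms

Let $0<\tau\le1/6$. We work on $[0,6\tau]$, with controls supported in $(\tau,4\tau)$, and set $I=[2\tau,3\tau]$. Adjoint solutions have their final datum at time $5\tau$. Constants are independent of $\tau$.

### 4.1 The second variation

Let $\mathcal Q=\frac12D^2\mathcal N(0)$. For pairs $w=(z,g)$ and $\tilde w=(\tilde z,\tilde g)$, define
$$
\mathcal Lz^{(1)}[g]=\mathcal Bg,\qquad\mathcal Lz^{(2)}[w,\tilde w]=\mathcal Q(w,\tilde w),
$$
both with zero initial data.

**Lemma 4.1.** *Let $z_0$ be admissible with $\|z_0\|_{\mathcal X}\le\epsilon\le\tau$, and let $\epsilon$ and $b=\|g\|_{C^3}$ be small. There is $z_*\in\mathcal H$, independent of $g$, such that $\|z_*\|\le C\epsilon$ and*
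$$
z(6\tau)=e^{5\tau\mathcal A}z_*+z^{(1)}[g](6\tau)+z^{(2)}[w,w](6\tau)+O(\epsilon^2/\tau+\epsilon b+b^3)
$$
*in $\mathcal X$, modulo constant heights. Here $w=(z^{(1)}[g],g)$.*

*Proof.* Let $\bar z$ be the uncontrolled solution. Then $\|z-\bar z\|_{\mathbb E}\le Cb$. Taylor's formula and maximal regularity give
$$
z-\bar z=z^{(1)}[g]+z^{(2)}[w,w]+O(\epsilon b+b^3).
$$
Choose a time cutoff $\chi_0$ that vanishes near $0$ and equals $1$ for $t\ge\tau/2$. Solve $\mathcal L\hat z=\chi_0\mathcal N(\bar z,0)$ with zero initial data. Then $\|\hat z\|_{\mathbb E}\le C\epsilon^2/\tau$, and $\bar z-\hat z$ solves the homogeneous linear system for $t\ge\tau/2$. Take $z_*=(\bar z-\hat z)(\tau)$. ∎

**Lemma 4.2.** *Let $w=(u,p,\eta,g)$ be smooth in each phase and supported in time in $(\tau,4\tau)$. Suppose that $u$ is continuous, solenoidal and zero near $\partial\Omega$. Suppose also that $w$ solves (3) up to a residual $\mathcal R$. If $\|\Phi(5\tau)\|=1$, then*
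$$
\langle z^{(2)}[w,w](5\tau),\Phi(5\tau)\rangle=\mathscr H(w)+O(\tau^{-C}\|\mathcal R\|_{C^2}\|w\|_{C^3}),
$$
*where*
$$
\begin{aligned}
\mathscr H(w)={}&\iint_\Omega\rho\,u\otimes u:\varepsilon(\phi)+\iint_\Gamma\eta\big(-[\operatorname{curl}u]S+u_\theta W+gR'\big)\\
&+\iint_\Gamma\eta^2\Big(\tfrac12[\rho]\partial_t^2\phi_r-\mu R'\Big)+\iint_\Gamma\Big(\eta[\sigma_{\theta\theta}(u,p)]+\tfrac\mu2(\eta'^2-\eta^2)\Big)\Lambda.
\end{aligned}\tag{8}
$$

*Proof.* We omit products of $\mathcal R$ or its derivatives with $w$, which give the stated error. The Eulerian second-order velocity is $v=u^{(2)}-\chi\eta\,\partial_ru$, and likewise for the pressure. Put $\xi=\eta^{(2)}+\eta^2/2$.

Expand (2), using $\partial_r(r\sigma e_r)=\operatorname{div}\sigma-(\sigma e_\theta)'$ on $\Gamma$ and
$$
\mathbf t=e_\theta+\eta'e_r-\eta\eta'e_r-\tfrac12\eta'^2e_\theta+O(3).
$$
We obtain $\operatorname{div}v=0$ and
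$$
\begin{gathered}
\rho\partial_tv-\operatorname{div}\sigma(v)=-\rho\operatorname{div}(u\otimes u),\\
[v]=-\eta[\operatorname{curl}u]e_\theta,\qquad\partial_t\xi=v_r-(\eta u_\theta)',\\
-[\sigma(v)]e_r=\eta[\rho]\partial_tu-(\eta[\sigma(u)]e_\theta)'+(g\eta'e_r)'-\mu(\mathsf L\xi)e_r+\mu\mathbf c,
\end{gathered}
$$
where $\mathbf c=\frac12\mathsf L(\eta^2)e_r-(\eta\eta'e_r+\frac12\eta'^2e_\theta)'$. Green's formula and (5) give
$$
\begin{aligned}
\frac d{dt}\langle(v,\xi),\Phi\rangle={}&\int_\Omega\rho\,u\otimes u:\varepsilon(\phi)+\int_\Gamma[\rho](u_ru+\eta\partial_tu)\cdot\phi\\
&+\int_\Gamma\Big([v_\theta]S+\eta u_\theta\zeta'+\eta[\sigma(u)]e_\theta\cdot\phi'-g\eta'R+\mu\mathbf c\cdot\phi\Big).
\end{aligned}
$$
Since $u_r=\partial_t\eta$, the term with $[\rho]$ integrates in time to
$$
\iint_\Gamma[\rho]\big(-\eta u_\theta\partial_t\phi_\theta+\tfrac12\eta^2\partial_t^2\phi_r\big).
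$$
Since $[\sigma_{r\theta}(u)]=-g'$, the explicit terms in $R$ sum to $\int_\Gamma g\eta R'$. Finally,
$$
\int_\Gamma\mathbf c\cdot\phi=\int_\Gamma\big(-\eta^2R'+\tfrac12(\eta'^2-\eta^2)\Lambda\big).
$$
After time $4\tau$ we have $(v,\xi)=(u^{(2)},\eta^{(2)})$, which proves (8). ∎

We also write $\mathscr H(w,\tilde w)$ for the associated symmetric complex bilinear form.

### 4.2 Short Marangoni waves

Set $\alpha^\pm=\rho^\pm/\nu^\pm$, $\bar\nu=\nu^++\nu^-$ and $X_0=-1/(2\bar\nu)$. Put $d=0$ if $\rho^+\ne\rho^-$, and $d=1$ otherwise. Define
$$
k_*=2d+1,\qquad n_*=3d+3.
$$
For a large integer $m$, we use the depth variable $y=m(r^2-1)/2$.

**Lemma 4.3.** *System (3) in the whole plane has a formal solution*
$$
g=e^{\lambda t+im\theta},\qquad\eta=g\sum_{k\ge1}E_k\lambda^k,\qquad(u_r,u_\theta)=g\sum_{k\ge0}u_k\lambda^k.
$$
*Each $u_k$ is $r^{\mp m-1}$ times a polynomial in $y$ on the side $\pm$. Its coefficients and the $E_k$ are rational in $m$. The $E_k$ and the radial components are real, and the angular components are imaginary. Moreover:*

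1. *$E_k=O(m^{-k-2-d})$. Coefficientwise, $u_0=O(1)$, $u_1=O(m^{-2})$ and $u_k=O(m^{-k-1-d})$ for $k\ge2$.*
2. *On $\Gamma$, the term of degree $0$ has $u_\theta=-iX_0g$ and $[\operatorname{curl}u]=-4mu_\theta$. To leading order in each of its two terms,*
$$
u_0+\lambda u_1=X_0(-f,-i\partial_yf),\qquad f=ye^{-|y|}\Big(1+\frac\lambda{m^2}\Big(c-\frac{\alpha^\pm}4|y|\Big)\Big),
$$
*for a real constant $c$.*
3. *There is a set $\mathcal M\subset(0,\infty)$, depending only on $\rho^\pm,\nu^\pm$, such that $E_*:=\lim m^{n_*}E_{k_*}\ne0$ for $\mu\notin\mathcal M$. It is empty if $d=0$ and has at most two elements if $d=1$.*

*Proof.* Consider $u=-i\nabla^\perp\big(m^{-1}r^{\mp m}F(y)e^{\lambda t+im\theta}\big)$. Its polar components are
$$
r^{\mp m-1}\big(-F,\,-i(r^2\partial_yF\mp F)\big)\,e^{\lambda t+im\theta}.
$$
The Stokes equations reduce to
$$
D^2F=\alpha\frac\lambda{m^2}DF,\qquad D=(1+2y/m)\partial_y^2+2(\mp1+1/m)\partial_y.
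$$
The pressure is recovered from the angular momentum equation.

For large $m$, the operator $D$ maps polynomials of degree at most $k+1$ onto those of degree at most $k$, with the constants as kernel. This remains true at $m=\infty$. Given $F(0)$ and $\partial_yF(0)$, we therefore obtain a unique formal solution in powers of $\lambda/m^2$. Its coefficients are polynomials in $y$, rational in $m$ and bounded as $m\to\infty$.

Let $U^{\mathsf t}$ and $U^{\mathsf n}$ be the solutions with traces $-ie_\theta$ and $e_r+(i/m)e_\theta$, times the exponential. Their surface divergences are $m$ and $0$. Their terms of degree $0$, written $U_0^{\mathsf t}$ and $U_0^{\mathsf n}$, correspond to $F=y$ and $F=-1-(1/m\pm1)y$. The next term of $F$ for $U^{\mathsf t}$ is
$$
\lambda m^{-2}\big(\mp\alpha y^2/4+O(1/m)\big).
$$

Omit the factor $e^{\lambda t}$. For $a,b\in\{\mathsf t,\mathsf n\}$, Green's formula gives
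$$
Z_{ab}:=-\frac1{2\pi}\int_\Gamma[\sigma(U^a)]e_r\cdot\overline{U_0^b}
=\frac1{2\pi}\Big(\mathfrak a(U_0^a,\overline{U_0^b})+\lambda\int\rho\,U^a\cdot\overline{U_0^b}\Big).
$$
So for $k\ge1$ the coefficient of $\lambda^k$ is $O(m^{1-2k})$. At $\lambda=0$, direct computation gives
$$
Z_{\mathsf{tt}}=2\bar\nu m,\qquad Z_{\mathsf{nn}}=2\bar\nu(m^2-1)/m,\qquad Z_{\mathsf{tn}}=Z_{\mathsf{nt}}=0.
$$
The coefficient of $\lambda$ in both off-diagonal entries is
$$
\mathsf c(m)=-\frac{2(m^2-1)}m\sum_\pm\rho^\pm\!\int_{\pm(r-1)>0}\!\frac{r^2-1}2\,r^{\mp2m+1}dr
=-\frac1{2m}\Big(\rho^+\frac{m+1}{m-2}-\rho^-\frac{m-1}{m+2}\Big).
$$
Thus $\mathsf c\sim-[\rho]/(2m)$ if $d=0$, and $\mathsf c\sim-3\rho/m^2$ if $d=1$. (For a flat interface, this role of the density contrast is noted in [MF26].) In both cases the off-diagonal coefficients of $\lambda^k$ are $O(m^{-k-d})$.

Take $u=XU^{\mathsf t}+\lambda EU^{\mathsf n}$ and $\eta=Eg$. The stress condition becomes
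$$
X=-\frac{m+\lambda Z_{\mathsf{nt}}E}{Z_{\mathsf{tt}}},\qquad
E=-\frac{Z_{\mathsf{tn}}X}{\mu(m^2-1)+\lambda Z_{\mathsf{nn}}}.\tag{9}
$$
These equations determine $X=\sum X_k\lambda^k$ and $E$ recursively. Induction gives $E_k=O(m^{-k-2-d})$ and $X_k=O(m^{-2k}+m^{-k-2-2d})$. This proves assertions 1 and 2.

If $d=0$, then $m^3E_1\to[\rho]X_0/(2\mu)\ne0$. If $d=1$, note that $X_0,X_1,X_2$ do not depend on $\mu$. By (9), $\lim m^6E_3$ is then a cubic polynomial in $1/\mu$ without constant term. Its leading coefficient is $12\rho\bar\nu^2X_0\ne0$. This proves assertion 3. ∎

From now on $\mu\notin\mathcal M$. The mode $-m$ is obtained by conjugating the coefficients.

For $b\in C_c^\infty(\tau,4\tau)$, define the wave $w[be^{\pm im\theta}]$ as follows. Truncate the series at order $K$, replace $\lambda^ke^{\lambda t}$ by $b^{(k)}(t)$, and multiply the stream function and the pressure by $\chi$. The cutoff produces exponentially small errors. By Lemma 4.3, the residual in (3) is $O(m^{C-K}\|b\|_{C^{K+3}})$ in $C^2$, with the exponent $C$ independent of $K$. We extend this definition linearly to finite sums of modes.

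### 4.3 What the interactions observe

Let $N$ be a large integer. For $a=1,\dots,42$, put $m_a=aN$, and let $\lambda_a\in\{0,\dots,6\}$ be the residue of $a$ modulo $7$. Fix $\chi_1\in C_c^\infty(\tau,4\tau)$, equal to $1$ on $I$, with derivatives of order $k$ bounded by $C_k\tau^{-k}$. Let $\Pi_N$ be the projection on Fourier modes $|j|\le N/4$.

For complex amplitudes $B=(B_a)$ in $C_c^\infty(\mathring I\times\Gamma)$, set
$$
g_A=\sum_a\chi_1(t)e^{\lambda_at}\cos m_a\theta,\qquad
g_B=\sum_a\operatorname{Re}\big((\Pi_NB_a)e^{-im_a\theta}\big).
$$
Let $w_A$ and $w_B$ be the corresponding waves.

Given $M\ge7$, we choose $K$ and then an integer $l'$ sufficiently large. A quantity is *negligible* if it is $O(\tau^{-C}N^{-M})$, times $\|B\|_{C^{l'}}$ when it depends on $B$. With these choices, the errors in Lemma 4.2 are negligible. By maximal regularity, $w_A$ and $w_B$ also differ negligibly in $\mathbb E$ from the exact linear solutions. Constants may depend on $M$ and $l'$, but not on $N$.

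For real $g_0\in C_c^\infty(\mathring I\times\Gamma)$, define the real-linear map
$$
\mathcal T(g_0,B)=z^{(1)}[g_0](5\tau)+2z^{(2)}[w_A,w_B](5\tau)\in\mathcal H,
$$
and the seminorm
$$
\mathcal O(\Phi)=\sup\big\{|\langle\mathcal T(g_0,B),\Phi(5\tau)\rangle|:\ \|(g_0,B)\|_{C^{l'}}\le1\big\}.
$$

**Proposition 4.4.** *The state $z^{(2)}[w_A,w_A](5\tau)$ is negligible in $\mathcal H$. Moreover, there is $\beta>0$ such that, whenever $\|\Phi(5\tau)\|=1$,*
$$
\mathcal D(\Phi):=\|(\Lambda,S,W,R',G^+,G^-)\|_{C^4(I\times\Gamma)}\le C\tau^{-C}\big(N^6\mathcal O(\Phi)+N^{-1}\big)^\beta.
$$

*Proof.* By Lemma 3.1, each derivative of $\Phi$ is $O(\tau^{-C})$ on $[\tau,4\tau]$. Products of waves with angular frequency at least $3N/4$ in absolute value therefore contribute negligibly to (8).

**Step 1: the self-interaction.** All frequencies in $\mathscr H(w_A)$ are multiples of $N$, so only angular means matter. The products $u_ru_\theta$, $\eta u_\theta$ and $\eta[\operatorname{curl}u]$ are odd in $\theta$, so their means vanish. The other products multiply $\varepsilon_{\theta\theta}(\phi)$, $\Lambda$, $R'$ or $\partial_t^2\phi_r$. These have zero angular mean, since $\phi$ has no flux through circles. The first assertion follows by duality.

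**Step 2: expansion of the cross terms.** Up to a negligible error,
$$
2\mathscr H(w_A,w_B)=\sum_a\operatorname{Re}\mathscr H\big(w[\chi_1e^{\lambda_at}e^{im_a\theta}],\,w[(\Pi_NB_a)e^{-im_a\theta}]\big).
$$
Consider one term and drop the index $a$. Decompose $B$ into modes $e^{ij\theta}$. In the bulk integral, expand $\varepsilon(\phi)$ on each side in powers of $(r^2-1)/2$. A term of Taylor order $k$ gains a factor $m^{-k-1}$ on integration.

Up to exponentially small errors, the radial integrals are Beta integrals. Every coefficient is thus a finite sum of products of rational functions of $m$, $m-j$ and $2m-j$. Since $|j|\le m/4$, it expands in $1/m$ with coefficients polynomial in $j$, and with remainders bounded polynomially in $j$.

Integrate by parts in $\theta$ and $t$. A time derivative on the first wave becomes $\lambda_{(1)}=\lambda$. One on the second wave becomes $\lambda_{(2)}=-\lambda-\partial_t$, acting on the adjoint quantities. The term under consideration equals
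$$
\sum_{n=1}^6\sum_{k=0}^6m^{-n}\lambda^k\iint_{I\times\Gamma}Be^{\lambda t}P_{n,k}+O(\tau^{-C}m^{-7}\|B\|_{C^{l'}}).\tag{10}
$$
Each $P_{n,k}$ is a fixed linear combination of derivatives of $\Phi$ on $\Gamma$. The range of $k$ is sufficient, because products of total degree $k$ in $\lambda_{(1)},\lambda_{(2)}$ contribute $O(m^{-k-1})$.

**Step 3: separation of the coefficients.** Put $\delta=\min(1,N^6\mathcal O(\Phi)+N^{-1})$. Use one amplitude $B_a$ at a time, and also $iB_a$. Each of the seven values of $\lambda$ occurs with six different values of $m$. Two Vandermonde inversions in (10) give
$$
\Big|\iint BP_{n,k}\Big|\le C\tau^{-C}\delta\,\|B\|_{C^{l'}}.
$$
By (7), the same bound holds for $\Lambda$.

Call a function $F$ *observed* if, for every $k$, there are $C,\beta>0$ with $\|F\|_{C^k(I\times\Gamma)}\le C\tau^{-C}\delta^\beta$. Mollify at scale $h\tau$, one-sidedly near the ends of $I$. For $F=\Lambda$ or $F=P_{n,k}$, this bounds each such norm by $C\tau^{-C}(h^{-C}\delta+h)$. Hence these functions are observed.

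Observed functions are stable under linear combinations, derivatives in $t$ and $\theta$, and mean-zero primitives in $\theta$. Below, $\equiv$ means equality modulo functions already known to be observed.

**Step 4: the quantities $S$ and $W$.** Only products of total degree at least $k_*$ contribute to $P_{n,k_*}$. By Lemma 4.3, they have the following sizes.

- Bulk terms of Taylor order $0$ involve only $\Lambda$ and $S$, and are $O(m^{-n_*})$. The other bulk terms are $O(m^{-n_*-1})$.
- The third integral in (8) is $O(m^{-n_*-1})$. The fourth involves only $\Lambda$.
- In the second integral, the principal terms pair $E_{k_*}$ with the degree-zero part of the other wave. The remaining terms are $O(m^{-n_*})$ in front of $S$, and $O(m^{-n_*-1})$ in front of $W$ and $R'$.

The principal terms are
$$
\tfrac12E_*m^{-n_*}\Big(iX_0\big(\lambda_{(1)}^{k_*}-\lambda_{(2)}^{k_*}\big)(4mS+W)+\big(\lambda_{(1)}^{k_*}+\lambda_{(2)}^{k_*}\big)R'\Big),
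$$
each up to relative corrections of order $1/m$. Since $k_*$ is odd, the term in $R'$ has no $\lambda^{k_*}$ coefficient. We obtain successively
$$
P_{n_*-1,k_*}\equiv4iX_0E_*S,\qquad P_{n_*,k_*}\equiv iX_0E_*W.
$$
As $E_*\ne0$, both $S$ and $W$ are observed.

**Step 5: the quantity $R'$.** If $d=1$, then $\partial_tW=-\mu(R'+\Lambda)'$ by (6), so $R'$ is observed.

If $d=0$, consider $P_{2,0}$. Its only new contribution is the bulk term of Taylor order $1$ formed with the leading part of $u_0$. Write $u,\tilde u$ for the profiles of the two waves. By Lemma 4.3, at this order
$$
u_\theta\tilde u_\theta-u_r\tilde u_r=X_0^2(1-2|y|)e^{-2|y|},\qquad u_r\tilde u_\theta+u_\theta\tilde u_r=0.
$$
We have $\int_{\pm y>0}y(1-2|y|)e^{-2|y|}dy=\mp\frac14$, and $\partial_r\varepsilon_{\theta\theta}\equiv-R'$ by (6). Therefore
$$
P_{2,0}\equiv\tfrac14X_0^2[\rho]R',
$$
and $R'$ is observed in this case too.

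**Step 6: the quantities $G^\pm$.** Consider $P_{4,1}$. The third integral in (8) is $O(m^{-6})$, and the other interface integrals involve observed quantities. So do the bulk terms containing $\varepsilon|_\Gamma$ or $\partial_r\varepsilon_{\theta\theta}|_\Gamma$. Bulk terms of positive degree and Taylor order at least $2$ are $O(m^{-5})$.

The only term left contains $\partial_r\varepsilon_{r\theta}\equiv G/(2\nu)$. By Lemma 4.3, the leading part of degree $1$ of its factor is
$$
u_r\tilde u_\theta+u_\theta\tilde u_r=-iX_0^2\,\frac{\lambda_{(1)}-\lambda_{(2)}}{m^2}\,\frac{\alpha^\pm}4\operatorname{sgn}(y)\,y^2e^{-2|y|}.
$$
Since $\int_0^\infty y^3e^{-2y}dy=3/8$, we get
$$
P_{4,1}\equiv-\tfrac{3i}{32}X_0^2\big((\alpha^+)^2G^++(\alpha^-)^2G^-\big).
$$
By (6), $G^+-G^-$ is also observed. Hence $G^+$ and $G^-$ are observed. ∎

## 5 Quantitative unique continuation

**Proposition 5.1.** *There are $C,\beta>0$ such that every solution of (5) with $\|\Phi(5\tau)\|=1$ satisfies*
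$$
\|\Phi(\tau)\|_{\mathcal H'}\le e^{C/\tau^6}\mathcal D(\Phi)^\beta.
$$

*Proof.* Put $v=\partial_t\phi$ and $\omega=\operatorname{curl}v$, so that $(\alpha\partial_t+\Delta)\omega=0$ in each phase. By (6), the mean of $\partial_tR$ equals the mean of $G^-/\rho^-$. Hence $\partial_t\zeta$ and the Cauchy data
$$
\omega^\pm=\partial_tS/\nu^\pm-2\partial_tR,\qquad\partial_r\omega^\pm=\partial_tG^\pm/\nu^\pm
$$
are $O(\mathcal D)$ in $C^2(I\times\Gamma)$. Lift these data to functions $\tilde\omega^\pm$ supported near $\Gamma$, with $C^2$ norm $O(\mathcal D)$.

**Step 1: weights.** By [FI96, Lemma 1.1], there are smooth functions $\psi^\pm$ that are positive in $\Omega$, vanish on $\partial\Omega$, and have no critical point in $\overline{\Omega^\pm}$. Set $\varphi^\pm=e^{\lambda_0\psi^\pm}-1$, with $\lambda_0$ large and fixed. For large $s$, we have the classical Carleman estimate
$$
s^{3/2}\|e^{s\varphi^\pm}Y\|_{L^2}\le C\|e^{s\varphi^\pm}(\alpha^\pm\partial_t+\Delta)Y\|_{L^2}.\tag{11}
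$$
It holds for $Y$ compactly supported in time, with zero Cauchy data on $\partial\Omega^\pm$. Its constants do not depend on the time support. Indeed, $\partial_t$ commutes with the symmetric part $\Delta+s^2|\nabla\varphi^\pm|^2$ of the conjugated operator, so the usual elliptic commutator proof applies.

Let $t_c=5\tau/2$. Multiply $\exp(-Ls(t-t_c)^2/\tau^2)$ by a cutoff supported in $\mathring I$ and equal to $1$ for $|t-t_c|\le\tau/4$. The result $\varrho$ satisfies
$$
\varrho(t_c)=1,\qquad|\partial_t\varrho|\le Ls\varrho/\tau+C\tau^{-1}e^{-Ls/16}.
$$
Fix $L\ge16(1+\max_\pm\sup\varphi^\pm)$. Let $\mathcal E$ denote any quantity bounded by $C\tau^{-C}s^C(e^{Cs}\mathcal D+e^{-s})$. We take $s\ge C_0\tau^{-6}$ with $C_0$ large.

**Step 2: regularity.** The field $v$ solves the backward two-phase Stokes system with interface force $(\partial_t\zeta)e_r$. This force defines an element of $H$ of size $O(\mathcal D)$. The self-adjoint operator associated with $\mathfrak a$ has domain in $H^2(\Omega\setminus\Gamma)$. Its maximal $L^2$ regularity gives
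$$
\|\varrho v\|_{L^2H^2}+\|\partial_t(\varrho v)\|_{L^2L^2}\le C\frac s\tau\|\varrho v\|_{L^2L^2}+\mathcal E.\tag{12}
$$

**Step 3: vorticity away from the wall.** Put $h=s^{-7/8}$. Let $\chi_h$ vanish where $\varphi^+\le h/4$ and equal $1$ where $\varphi^+\ge h/2$. Apply (11) to $\varrho\chi_h(\omega^\pm-\tilde\omega^\pm)$. The term of size $s/\tau$ coming from $\partial_t\varrho$ is absorbed by $s^{3/2}$. The commutator with $\chi_h$ is supported in $\{\varphi^+\le h/2\}$. Thus
$$
\|\varrho\omega\|_{L^2(I\times\{\varphi^+>h\})}\le Ch^{-2}e^{-sh/2}\|\varrho v\|_{L^2H^2}+\mathcal E.\tag{13}
$$

**Step 4: the remaining strip.** At each time, write $v=\nabla^\perp\psi$ with $\|\psi\|_{H^1}\le C\|v\|$. Then $\|v\|^2=-\int_\Omega\omega\psi$. The strip $\{\varphi^+\le h\}$ has width $O(h)$. On curves parallel to the wall, the $L^2$ traces of $\psi$ and $\omega$ are bounded by $C\|v\|$ and $C\|v\|^{1/4}\|v\|_{H^2}^{3/4}$ respectively. Young's inequality gives
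$$
\|v\|\le C\|\omega\|_{L^2(\varphi^+>h)}+Ch^{4/3}\|v\|_{H^2}.
$$
Combining this with (12) and (13), we get
$$
\|\varrho v\|_{L^2L^2}\le Cs^{-1/6}\tau^{-1}\|\varrho v\|_{L^2L^2}+\mathcal E.
$$
The first term on the right is absorbed. Then (12) gives $\|v(t_c)\|\le\mathcal E$.

**Step 5: return to $\Phi$.** We now have $\|\partial_t\Phi(t_c)\|\le\mathcal E$. Since $\partial_t\Phi$ solves (5), Lemma 3.1 gives $\|v(2\tau)\|_{H^1}\le\mathcal E$. At time $2\tau$,
$$
\zeta'=W+[\rho]v_\theta,\qquad\mathfrak a(\phi,\phi)=\int\rho v\cdot\phi+\int_\Gamma\zeta\phi_r.
$$
The first identity bounds $\zeta$. The second, with Korn's inequality, bounds $\phi$. Hence $\|\Phi(\tau)\|\le\mathcal E$ for every $s\ge C_0\tau^{-6}$. Optimizing in $s$, and using $\mathcal D\le C\tau^{-C}$, completes the proof. ∎

## 6 Exact controllability

**Definition 6.1.** A tension $\gamma$ *steers* an admissible state to a steady state in time $T$ if the corresponding strong solution of (1) exists on $[0,T]$, its velocity vanishes at time $T$, and $\Gamma(T)$ is the prescribed circle.

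Any constant tension then keeps the bubble at rest.

**Theorem 6.2.** *Let $\Omega\subset\mathbb R^2$ be smooth, bounded and connected, let $\rho^\pm,\nu^\pm>0$, and fix a circular steady state, normalized as in Section 2. Let $q>4$, let $l\ge3$ be an integer, and let $\mu\in(0,\infty)\setminus\mathcal M$. (The set $\mathcal M$ is empty if $\rho^+\ne\rho^-$, and has at most two elements otherwise.)*

*There is $C>0$ with the following property. For every $T\in(0,1]$ and every admissible $z_0$ with $\|z_0\|_{\mathcal X}\le e^{-C/T^6}$, there is $g\in C^l([0,T]\times\Gamma)$ such that*
$$
g(0)=g(T)=0,\qquad\|g\|_{C^l}\le\|z_0\|_{\mathcal X}^{1/3},
$$
*and the positive tension $\gamma=\mu+g$ steers $z_0$ to the steady state in time $T$. The constant $C$ is uniform when the centre ranges over a compact subset of $\mathcal C$.*

*Proof.* **Step 1: one correction.** We claim that there are $C_*,\beta_*>0$ with the following property. If $z_0$ is admissible and $\|z_0\|_{\mathcal X}\le\epsilon\le e^{-C_*/\tau^6}$, then some $g\in C_c^\infty((0,6\tau)\times\Gamma)$ satisfies
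$$
\|g\|_{C^l}\le\epsilon^{1/3},\qquad\|z(6\tau)\|_{\mathcal X}\le\epsilon^{1+\beta_*}.\tag{14}
$$

Put $\iota=1/(100(l+7))$ and $N=\lceil\epsilon^{-\iota}\rceil$. Fix $M\ge2/\iota$, and then $K$ and $l'\ge l+2$ as in Section 4.3. We write $\lesssim$ for inequalities up to a factor $e^{C/\tau^6}$.

Propositions 4.4 and 5.1 give $\beta\in(0,1]$ such that, for $\|\Phi(5\tau)\|=1$,
$$
\|\Phi(\tau)\|\lesssim N^{-\beta}\big(1+N^7\mathcal O(\Phi)\big)^\beta.
$$
By homogeneity, every adjoint solution therefore satisfies
$$
\|\Phi(\tau)\|\lesssim N^7\mathcal O(\Phi)+N^{-\beta}\|\Phi(5\tau)\|.\tag{15}
$$
The exponent $7$ does not depend on $M$.

Let $z_*$ be given by Lemma 4.1. The right-hand side of (15) is the support function of the convex set
$$
N^7\,\mathcal T(\text{unit ball of }C^{l'})+N^{-\beta}\,(\text{unit ball of }\mathcal H).
$$
The Hahn–Banach theorem thus gives smooth $(g_0,B)$, compactly supported in $\mathring I\times\Gamma$, with
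$$
\|(g_0,B)\|_{C^{l'}}\lesssim N^7\epsilon,\qquad\|e^{4\tau\mathcal A}z_*+\mathcal T(g_0,B)\|_{\mathcal H}\lesssim N^{-\beta}\epsilon.\tag{16}
$$

Choose
$$
g=g_0+\epsilon^{2/5}g_A+\epsilon^{-2/5}g_B.
$$
The three terms have $C^l$ norms $\lesssim\epsilon^{0.99}$, $\epsilon^{0.39}$ and $\epsilon^{0.59}$ respectively. Their linear responses obey the same bounds in $\mathbb E$. In Lemma 4.1:

- The linear responses to $g_A$ and $g_B$ are negligible after time $4\tau$, because the waves vanish there.
- The term quadratic in $w_A$ is negligible by Proposition 4.4.
- The response to $g_0$ and the cross term between $w_A$ and $w_B$ give $e^{\tau\mathcal A}\mathcal T(g_0,B)$, up to negligible errors.
- All other quadratic terms and the remainder are $\lesssim\epsilon^{1.17}$.

Since $N^{-M}\le\epsilon^2$, estimate (16) and Lemma 3.1 yield
$$
\|z(6\tau)\|_{\mathcal X}\lesssim\epsilon^{1+\iota\beta}+\epsilon^{1.17}
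$$
modulo constant heights. The area constraint $\int_\Gamma(\eta+\eta^2/2)=0$ makes the mean of $\eta$ quadratically small, so the bound holds in $\mathcal X$ itself. Take $\beta_*=\iota\beta/2$. For $C_*$ large, the factors $e^{C/\tau^6}$ are absorbed, which proves (14).

**Step 2: iteration.** We may assume $z_0\ne0$. Set
$$
\epsilon_j=\|z_0\|_{\mathcal X}^{(1+\beta_*)^j},\qquad\tau_j=\tau_0(1+\beta_*)^{-j/6},\qquad\sum_{j\ge0}6\tau_j=T.
$$
If $C$ is large, the hypothesis gives $\epsilon_j\le e^{-C_*/\tau_j^6}$ for all $j$. Apply Step 1 on consecutive intervals of lengths $6\tau_j$. The control vanishes at each junction, so the state there is admissible.

The controls have disjoint supports, and their $C^l$ norms are at most $\epsilon_j^{1/3}\to0$. They therefore join into a $C^l$ function $g$ that extends by zero beyond $T$. By Lemma 2.1, this control has a solution in $\mathbb E$, which agrees with the successive pieces. Continuity in $\mathcal X$ gives $z(T)=0$. For $C$ large we also have $\mu+g>0$.

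**Step 3: uniformity.** The wave coefficients do not depend on $\Omega$. For nearby centres, the same collar width and the same Carleman weights can be used. The Korn, trace and elliptic constants are locally uniform.

So are the constants of Section 2. Indeed, a small displacement of the disc is induced by a diffeomorphism of $\Omega$ close to the identity, which is a translation near the disc. Pulling back by it is a small perturbation of the maximal regularity isomorphism. A finite covering concludes the proof. ∎

**Corollary 6.3.** *Let $\Omega$, $\rho^\pm$, $\nu^\pm$ and $q$ be as in Theorem 6.2, and let $0<\mu_1<\mu_2$. Using only tensions with values in $(\mu_1,\mu_2)$:*

1. *For every steady state and every $T>0$, all sufficiently close admissible states can be steered to it in time $T$.*
2. *Any two steady states whose centres lie in the same connected component of $\mathcal C$ can be joined in finite time.*

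*Proof.* Choose $\mu\in(\mu_1,\mu_2)\setminus\mathcal M$. Admissibility does not depend on this choice. The first assertion follows from Theorem 6.2, the bubble being kept at rest after time $1$ if $T>1$.

For the second, join the two centres by a compact path in $\mathcal C$. The neighbourhoods in the first assertion have uniform size along this path. The steady state centred at $c'$ lies at distance $O(|c-c'|)$ in $\mathcal X$ from the one centred at $c$. Finitely many applications of the first assertion complete the transfer. ∎

In particular, take $\mu_2$ to be the tension of the clean interface. Then it is enough to *lower* the tension, as a surfactant does, by an arbitrarily small amount.
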